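# Reducing Positive Monomials to the First-Order Case with Bounded Pairwise Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ishikawa's reduction expresses $x_1\cdots x_d$ as the minimum of a quadratic polynomial over $\lfloor (d-1)/2\rfloor$ auxiliary binary variables, with pairwise coefficients of absolute value at most 2. We determine how far this number can be lowered without enlarging the pairwise coefficients, allowing real coefficients and arbitrary unary terms. For polynomials symmetric in $x_1,\ldots,x_d$, it cannot be lowered at all. Without symmetry, $d^{2/5}$ auxiliary variables are necessary and sufficient, up to logarithmic factors. More generally, for a bound $1\le C\le d^2$ on the pairwise coefficients, the answer is $(d^2/C)^{1/5}$ up to such factors. We also determine what saving variables costs the QPBO algorithm. With $m\ge\lceil\log_2 d\rceil$ auxiliary variables and coefficients of any size, the smallest possible roof-duality gap of the reduced monomial is $d+d^2/m^2$, again up to logarithmic factors.

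**Index Terms**—Energy minimization, pseudo-Boolean function, quadratization, roof duality, lower bounds.

## 1 Introduction

A higher-order Markov random field energy with binary labels is often minimized by rewriting it as a quadratic polynomial in more variables and applying the QPBO algorithm [5], [10]. A monomial with a negative coefficient needs only one auxiliary variable [9], [14]. For a positive monomial of degree $d$, Ishikawa [11] found a formula with $\lfloor (d-1)/2\rfloor$ of them by searching among symmetric polynomials. Anthony et al. [2] asked for lower bounds, and Boros, Crama, and Rodríguez-Heck [4] proved that the minimum is $\lceil\log_2 d\rceil-1$.

The number of variables is not the only concern in [11], however. Section 3.3 of that paper connects the failure of reduction by substitution with its very large pairwise coefficients. Section 8.3.3 reports that QPBO labels more pixels after a flipped reduction that uses more variables. Ishikawa's formula has pairwise coefficients of absolute value at most 2, whereas the logarithmic formula has some of order $d^2$. Every earlier reduction known to us that keeps them bounded uses $\Omega(d)$ auxiliary variables, and we know of no earlier lower bound for this setting beyond the logarithmic one.

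In this paper, we close this gap up to logarithmic factors. Coefficients are real numbers, and unary coefficients are unrestricted; they grow with $d$ in Ishikawa's formula as well. We write $\tilde\Theta$ for bounds that match up to powers of $\log d$, and prove the following about a single positive monomial.

1. Among reductions that are symmetric in the original variables and have pairwise coefficients in $[-2,2]$, Ishikawa's has the fewest auxiliary variables.
2. Without symmetry, and with pairwise coefficients in $[-C,C]$ for $1\le C\le d^2$, the least number of auxiliary variables is $\tilde\Theta((d^2/C)^{1/5})$. The lower bound persists if the energy may deviate by $1/20$, a tolerance of the kind proposed in [11, Section 5.4].
3. With $m\ge\lceil\log_2d\rceil$ auxiliary variables and arbitrary coefficients, the least gap between the minimum and the QPBO lower bound is $\tilde\Theta(d+d^2/m^2)$.

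One family of reductions attains both trade-offs. Table 1 compares two of its members with the known formulas.

**TABLE 1.** Reductions of $x_1\cdots x_d$ for large $d$.

| Reduction | Auxiliary variables | Largest pairwise coefficient | QPBO gap |
|---|---|---|---|
| Symmetric formula [11] | $\lfloor (d-1)/2\rfloor$ | $2$ | $\Theta(d^2)$ |
| Repeated flipping [11] | $d-2$ | $1$ | $(d-2)/2$ |
| Binary counting [4] | $\lceil\log_2 d\rceil-1$ | $\Theta(d^2)$ | $\Theta(d^2)$ |
| New | $O(d^{2/5}\log^{6/5}d)$ | $\le1$ | $\tilde\Theta(d^{6/5})$ |
| New | $O(\sqrt d\log^2d)$ | $\le1$ | $O(d\log^2d)$ |

**Organization of the Paper.** Section 2 fixes the notation, and Section 3 reviews known reductions. Section 4 gives the new reduction. Section 5 proves the lower bounds on the number of variables, and Section 6 treats QPBO. Section 7 discusses related techniques, and Section 8 concludes.

## 2 Preliminaries

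Let $\mathbb B=\{0,1\}$, $[d]=\{1,\ldots,d\}$, and $d\ge4$. Logarithms are to base 2, and $L=\lceil\log d\rceil$. All implied constants are absolute.

### 2.1 Reductions and Couplings

We work with the flipped variables $y_i=1-x_i$ and identify $y\in\mathbb B^d$ with a subset of $[d]$. We write $y(S)=\sum_{i\in S}y_i$ and $t=y([d])$. The monomial becomes the function $\delta(y)$ that is 1 at $y=0$ and 0 elsewhere.

A *reduction* with $m$ auxiliary variables is a multilinear quadratic polynomial $g$ such that

$$\min_{w\in\mathbb B^m}g(y,w)=\delta(y)\qquad\text{for all }y\in\mathbb B^d.$$

If the two sides differ by at most $\varepsilon$ for every $y$, we call $g$ an *$\varepsilon$-reduction*.

The coefficients of the quadratic monomials are the *couplings*. We denote the maximum of their absolute values by $\|g\|_\infty$ and the sum by $\|g\|_1$. Flipping a variable changes only the signs of couplings, so the results also apply to every $\gamma$-flipped monomial of [11].

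### 2.2 Roof Duality

For a multilinear quadratic polynomial $g$ with couplings $J_{ij}$, define

$$\hat g(z)=g(z)-\frac14\sum_{i<j:\ z_i=z_j=1/2}|J_{ij}|,\qquad z\in\{0,\tfrac12,1\}^n. \tag{1}$$

Equivalently, each $z_iz_j$ is replaced by $\min(z_i,z_j)$ if $J_{ij}<0$, and by $\max(0,z_i+z_j-1)$ if $J_{ij}>0$. This relaxation is invariant under flipping. We use two standard facts [5], [10], [13].

- **(R1)** QPBO returns a minimizer of $\hat g$, with $1/2$ meaning "unlabeled." The labeled part extends to a global minimizer of $g$.
- **(R2)** The value $\min\hat g$ is the largest constant $c$ for which $g-c$ is a *quadratic posiform*, that is, a nonnegative combination of products of at most two literals.

The *gap* of a reduction is $\Gamma(g)=\min g-\min\hat g=-\min\hat g$. Since $g$ is multilinear, it is nonnegative on the solid cube, and (1) gives

$$\Gamma(g)\le\|g\|_1/4. \tag{2}$$

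## 3 Known Reductions

### 3.1 The Symmetric Formula

Theorem 1 of [11] states that

$$x_1\cdots x_d=\sum_{i<i'}x_ix_{i'}+\min_w\sum_{j=1}^{\lfloor (d-1)/2\rfloor}w_j\Big(c_j\Big(2j-\sum_ix_i\Big)-1\Big), \tag{3}$$

where $c_j=2$, except that the last $c_j$ is 1 when $d$ is odd.

### 3.2 Repeated Flipping

The flipping of [11, (19)] extends to every degree:

$$x_1\cdots x_d=x_1x_2-\sum_{j=3}^dx_1\cdots x_{j-1}\bar x_j. \tag{4}$$

Each negative product of literals $\ell_i$ is then replaced by $w(\sum_i(1-\ell_i)-1)$, with its own $w$. This uses $d-2$ auxiliary variables and couplings $\pm1$.

The relaxation of such a term is at least $-\min_i\ell_i$. If all the literals of one product are 1, then $x_1x_2=1$ and every other product contains a zero literal, so the total is nonnegative. Otherwise each of these terms contributes at least $-1/2$. Thus the gap is at most $(d-2)/2$.

### 3.3 Binary Counting

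A simplified form of the construction in [4], using one more variable, is

$$\delta(y)=\min_{z\in\mathbb B^L}\Big(t-1-\sum_{i=0}^{L-1}2^iz_i\Big)^2. \tag{5}$$

Here both $\|g\|_\infty$ and $\|g\|_1$ are of order $d^2$. Large couplings can be traded for variables by copying.

**Lemma 1.** *In a reduction, replace each auxiliary variable $w_j$ by the average of $n_j$ new binary variables. The result is a reduction with the same $\|g\|_1$. A coupling between $y_i$ and $w_j$ is divided by $n_j$, and one between $w_j$ and $w_{j'}$ is divided by $n_jn_{j'}$.*

*Proof:* The averages lie in $[0,1]$ and can equal 0 or 1. A multilinear function on $[0,1]^m$ attains its minimum at a vertex, so the minima are unchanged. The remaining claims follow by expanding. □

Bringing the couplings of (5) down to a constant in this way takes $\Omega(d)$ variables again.

## 4 The New Reduction

The idea is to weaken the square in (5) by a factor $T^2$. The weakened square still handles $t=0$ and $t\ge T$. A separate, nonsymmetric device handles $0<t<T$.

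**Theorem 1.** *Let $1\le M\le\sqrt d$ be an integer, and let $2\le T\le\sqrt d$ be a power of two. There is a reduction $g$ with $O(M+T\log^3d)$ auxiliary variables such that*

$$\|g\|_\infty\le\max\Big(1,\frac{d^2}{M^3T^2}\Big),\qquad \|g\|_1=O\Big(\frac{d^2}{T^2}+d\log^2d\Big).$$

*For each $i$, the absolute values of the coefficients of the terms containing $y_i$ sum to $O(d/T^2+\log^2d)$.*

We describe the two parts and then prove the theorem. All polynomials are made multilinear using $z^2=z$.

### 4.1 Large Sets

Let $k=\lceil d/M\rceil$ and $k'=\lceil d/M^2\rceil$. We use three linear forms in auxiliary variables:

$$Z=\sum_{2^i<T^2}2^iz_i,\qquad V=\sum_jk_jv_j,\qquad W=\sum_{j=1}^Mw_j.$$

The weights $k_j$ are the powers $1,2,4,\ldots$ below $k'$, together with $M$ copies of $k'$. Since $Mk'\ge k$, the form $V$ takes every integer value in $[0,k)$. Its maximum is at most $6d$.

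Put $K=T+Z+V+kW$ and

$$H=\frac1{T^2}\Big[(t-K)^2+k^2\Big(\sum_{j=1}^M(2j-1)w_j-W^2\Big)+2kW(T^2-1-Z)\Big].$$

The last two terms in the bracket cancel all products $w_jw_{j'}$ and $w_jz_i$. Both terms are nonnegative, so

$$H\ge(t-K)^2/T^2\ge\delta(y), \tag{6}$$

where the second inequality uses $K\ge T$.

If $t\ge T$, then $H=0$ is attainable. When $t-T<T^2$, take $Z=t-T$ and $V=W=0$. Otherwise take $Z=T^2-1$, write $t-T-Z=kW+V$ with $0\le V<k$, and set exactly $w_1,\ldots,w_W$ to 1.

### 4.2 Small Sets

**Lemma 2.** *For every integer $\tau\ge1$, there are $4L$ partitions of $[d]$, each into $2^{12}\tau$ possibly empty parts, with the following property. For every $Y\subset[d]$ with $2\tau-1\le|Y|\le4\tau-2$, one of the partitions has at least $\tau$ parts that meet $Y$ in exactly one element.*

*Proof:* Assign the elements to parts independently and uniformly. Expose the elements of $Y$ in order, and let $X$ count those that land in a part holding an earlier one. At least $|Y|-2X$ elements end up alone, so failure implies $X\ge\tau/2$.

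Each collision has conditional probability at most $2^{-10}$. One partition therefore fails with probability at most $2^{4\tau}2^{-5\tau}=2^{-\tau}$, and $4L$ independent partitions all fail with probability at most $d^{-4\tau}$. There are fewer than $d^{4\tau}$ sets $Y$. □

A *mode* $\mu$ consists of a number $\tau\in\{1,2,4,\ldots,T/2\}$ and one of its $4L$ partitions. Write $R=R_\mu=T/(2\tau)$. Give the elements of $[d]$ distinct $L$-bit names. For a part $S$, let $S_{l,\sigma}$ be the set of its elements whose $l$th bit is $\sigma$.

Each mode has its own switch $\rho=\rho_\mu$ and, for each part $S$, its own variables $o_S$, $u_S$, and $e_{S,l,\sigma}$. With $Z_0=\sum_{2^i<T}2^iz_i$, define

$$B_\mu=\sum_So_S\,y(S)+\sum_{S,l,\sigma}e_{S,l,\sigma}\,y(S_{l,\sigma}),$$

$$\begin{aligned}N_\mu={}&\Big(\sum_Su_S-\tau\rho\Big)^2+\sum_S(o_S+u_S-\rho)^2\\&+\sum_{S,l}(e_{S,l,0}+e_{S,l,1}-u_S)^2+\sum_{T\le2^i<T^2/(2\tau)}\rho(1-z_i),\end{aligned}$$

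$$I_\mu=\frac{B_\mu}{\tau}+3R^2N_\mu-\rho\Big(R^2+\frac{Z_0}\tau-1\Big).$$

Both $B_\mu$ and $N_\mu$ take nonnegative integer values. Since $Z_0/\tau\le2R\le2R^2$,

$$I_\mu\ge3R^2N_\mu-\rho(3R^2-1). \tag{7}$$

Suppose that $\rho=1$ and $N_\mu=0$. Exactly $\tau$ parts have $u_S=1$. In each of them, one set $S_{l,\sigma}$ is selected for every $l$, and these sets cover all of $S$ except at most one element. Every other part has $o_S=1$. Hence

$$B_\mu\ge\max(0,t-\tau). \tag{8}$$

It follows that $1-(t-B_\mu)/\tau\ge\delta(y)$. Adding this expression to the energy directly would be costly: when $t$ is large, violating the constraints could gain as much as $d/\tau$, and large penalties would be needed. Instead, we obtain its term $-t/\tau$ by displacing $K$ inside the square. The last sum in $N_\mu$ forces $K=T^2/(2\tau)+Z_0+\xi$ for some $\xi\ge0$. Expanding gives

$$\frac{(t-K)^2}{T^2}+I_\mu=\frac{(t-Z_0-\xi)^2}{T^2}+\frac\xi\tau+1-\frac{t-B_\mu}\tau. \tag{9}$$

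### 4.3 Proof of Theorem 1

Let

$$g_0=H+\sum_\mu I_\mu+3\sum_{\mu<\nu}R_\mu R_\nu\rho_\mu\rho_\nu.$$

**The inequality $g_0\ge\delta$.** A mode whose switch is off has $I_\mu\ge0$. If all switches are off, (6) therefore suffices.

Otherwise, let $\mu$ have the largest $R_\mu$ among the modes that are on. For every other such mode $\nu$, (7) gives $I_\nu+3R_\mu R_\nu\ge0$. Thus $g_0\ge H+I_\mu$. If $N_\mu\ge1$, then $I_\mu\ge1$ by (7). If $N_\mu=0$, then (6), (8), and (9) give

$$g_0\ge1-\min(t,\tau)/\tau\ge\delta(y).$$

**Attainment.** For $t=0$, setting all auxiliary variables to 0 gives $g_0=1$. For $t\ge T$, set all the variables of the modes to 0 and use Section 4.1.

For $0<t<T$, choose the power of two $\tau$ with $2\tau-1\le t\le4\tau-2$; it satisfies $\tau\le T/2$. Take a mode whose partition isolates $\tau$ elements of $y$, and set its switch to 1. Set $u_S=1$ on those $\tau$ parts and $o_S=1$ on the others. In each chosen part, select the $L$ sets $S_{l,\sigma}$ that miss the isolated element. Set $Z=T^2/(2\tau)-T+t$, and set all remaining variables to 0.

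Then $N_\mu=0$, $B_\mu=t-\tau$, $Z_0=t$, $\xi=0$, and $H=(t-K)^2/T^2$. By (9), $g_0=0$. Hence $g_0$ is a reduction.

**The largest coupling.** Let $D=d^2/(M^3T^2)$. We have $k/T^2\le2D$, $kk'/T^2\le4D$, and $k\ge T$. Table 2 lists all the couplings of $g_0$.

**TABLE 2.** Couplings before copying.

| Pair | Bound on the absolute value |
|---|---|
| $y$ with $y$, $z$, $o$, or $e$ | $1$ |
| $y$ with $v$ or $w$ | $2k/T^2\le4D$ |
| $v$ with $v$ or $w$ | $2kk'/T^2\le8D$ |
| $z$ with $v$ | $k'\le4DT$ |
| two of the variables $z,\rho$ | $T^2$ |
| $\rho$ with $u$ or $o$ of its mode | $3R^2(2\tau+2)\le6RT$ |
| two of $o,u,e$ in one mode | $6R^2$ |

Apply Lemma 1 with 4 copies of each $v$ and $w$, with $4T$ copies of each $z$ and $\rho$, and with $4R_\mu$ copies of each $o,u,e$ of mode $\mu$. The resulting reduction $g$ has $\|g\|_\infty\le\max(1,D)$.

**The number of variables.** After copying, $H$ uses $O(M+TL)$ auxiliary variables. Each mode uses $O(T+R\tau L)=O(TL)$, and there are at most $4L^2$ modes.

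**The sums of coefficients.** The couplings of $H$ are among those of $(t-K)^2/T^2$, and $\max K=O(d)$. Their absolute values therefore sum to $O(d^2/T^2)$. The terms of $H$ containing a given $y_i$ contribute $O(d/T^2)$.

Each $y_i$ occurs $L+1$ times in each $B_\mu$, and $\sum_\mu1/\tau\le8L$. These terms contribute $O(L^2)$ for each $i$.

The other couplings of $I_\mu$ total $O(R^2(\tau^2+\tau L))=O(T^2(1+L/\tau))$, which sums to $O(T^2L^2)$ over the modes. The couplings between switches total $O((\sum_\mu R_\mu)^2)=O(T^2L^2)$. Since $T^2\le d$ and copying preserves these sums, the theorem follows. □

**Corollary 1.** *For $1\le C\le d^2$, there is a reduction with $\|g\|_\infty\le C$ and*

$$O\big((d^2/C)^{1/5}\log^{6/5}d+\log^3d\big)$$

*auxiliary variables.*

*Proof:* Let $n=(d^2L^6/C)^{1/5}$ and $M=\lceil n\rceil$. Let $T$ be the least power of two that is at least $\max(2,n/L^3)$. Then $M^3T^2\ge d^2/C$, and $M,T\le\sqrt d$ once $d$ exceeds an absolute constant. For smaller $d$, use (4). □

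The last row of Table 1 comes from $M=\lfloor\sqrt d\rfloor$ and $T=\Theta(\sqrt d/\log d)$.

## 5 Lower Bounds on the Number of Auxiliary Variables

Let $g$ be an $\varepsilon$-reduction with $\varepsilon\le1/20$. It has $m\ge1$ auxiliary variables, because a quadratic polynomial has vanishing third differences, whereas $\delta$ has one of absolute value $1>8\varepsilon$. Write

$$g(y,w)=q(y)+w\cdot Ay+r(w),\qquad r(w)=\sum_jh_jw_j+\sum_{j<j'}c_{jj'}w_jw_{j'},$$

and denote the couplings of $q$ by $b_{ii'}$. The function

$$G(s)=\max_{w\in\mathbb B^m}\{-w\cdot s-r(w)\},\qquad s\in\mathbb R^m,$$

is convex and 1-Lipschitz in the $\ell_1$ norm, and $\min_wg(y,w)=q(y)-G(Ay)$.

### 5.1 Blocks

We look for groups of variables that the auxiliary variables can hardly tell apart. Disjoint nonempty sets $U_1,\ldots,U_p\subset[d]$ are *blocks with defect $\eta$* if, for some $\alpha\in\mathbb R^m$,

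$$\varepsilon+\sum_{a=1}^p\|AU_a-\alpha\|_1\le\eta.$$

Given such blocks, put $\varphi(s)=G(s\alpha)$ for real $s$, and

$$\Delta(s)=\varphi(s+1)-2\varphi(s)+\varphi(s-1),\qquad \beta_{aa'}=\sum_{i\in U_a,\ i'\in U_{a'}}b_{ii'}.$$

**Lemma 3.** *We have $\beta_{aa'}\ge1-4\eta$ for $a\ne a'$. If $1\le s<s'\le p$ are integers, and $w,w'$ attain the maxima defining $\varphi(s),\varphi(s')$, then*

$$(w-w')\cdot\alpha\ge(1-8\eta)(s'-s-1). \tag{10}$$

*Proof:* If $Y$ is a union of $n$ blocks, then

$$|q(Y)-\delta(Y)-\varphi(n)|\le\eta. \tag{11}$$

If this union contains neither $U_a$ nor $U_{a'}$, then

$$\beta_{aa'}=q(Y\cup U_a\cup U_{a'})-q(Y\cup U_a)-q(Y\cup U_{a'})+q(Y).$$

Therefore $|\beta_{aa'}-\delta(Y)-\Delta(n+1)|\le4\eta$. For $Y=\emptyset$, convexity gives $\Delta(1)\ge0$, and so $\beta_{aa'}\ge1-4\eta$. Nonempty $Y$ then give $\Delta(n)\ge1-8\eta$ for $2\le n\le p-1$.

Finally, $\varphi(s+1)\ge\varphi(s)-w\cdot\alpha$ and $\varphi(s'-1)\ge\varphi(s')+w'\cdot\alpha$. Hence

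$$\sum_{n=s+1}^{s'-1}\Delta(n)=\varphi(s')-\varphi(s'-1)-\varphi(s+1)+\varphi(s)\le(w-w')\cdot\alpha.\qquad\square$$

### 5.2 Symmetric Case

**Theorem 2.** *If a reduction is symmetric in the original variables and $\|g\|_\infty\le C$, then $m\ge(d-2)/C$. In particular, (3) has the fewest auxiliary variables among such reductions with $C=2$.*

*Proof:* The columns of $A$ all equal one vector $\alpha$, so the $d$ singletons are blocks with defect 0. With $s=1$ and $s'=d$, (10) gives $d-2\le\|\alpha\|_1\le Cm$. For $C=2$, note that $\lceil(d-2)/2\rceil=\lfloor(d-1)/2\rfloor$. □

The theorem allows products of auxiliary variables, although (3) has none.

### 5.3 General Case

A *sunflower* is a family of sets whose pairwise intersections all coincide. We use the following theorem of Bell, Chueluecha, and Warnke [3], which refines that of Alweiss et al. [1]: there is a constant $\kappa_0\ge4$ such that, for $p,k\ge2$, every family of at least $(\kappa_0p\log k)^k$ distinct $k$-element sets contains a sunflower of $p$ sets. Let $\kappa=22\kappa_0$.

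**Lemma 4.** *If the entries of $A$ have absolute value at most $d^3$, and $p$ is an integer with $2\le p\le d/(\kappa m\log^2d)$, then there are $p$ blocks with defect $1/16$.*

*Proof:* Let $k=\lceil10m\log d\rceil\le11m\log d$. The hypothesis implies $m,k\le d$ and $d\ge176$.

Classify the $k$-element sets $S\subset[d]$ by rounding each coordinate of $AS$ down to a multiple of $d^{-4}$. These coordinates lie in $[-d^4,d^4]$, so there are at most $(2d^8+1)^m\le2^k$ classes. Some class has at least

$$2^{-k}\binom dk\ge\Big(\frac d{2k}\Big)^k\ge(\kappa_0p\log k)^k$$

members, and thus contains a sunflower $S_1,\ldots,S_p$.

Removing the common intersection leaves disjoint nonempty sets $U_a$ with

$$\|AU_a-AU_1\|_1=\|AS_a-AS_1\|_1\le md^{-4}\le d^{-3}.$$

With $\alpha=AU_1$, the defect is at most $1/20+d^{-2}\le1/16$. □

By (10), the slope of $\varphi$ must increase steadily over a long range. A single auxiliary variable can take part in this only where its couplings to the other auxiliary variables outweigh its remaining terms. The next lemma makes this quantitative.

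**Lemma 5.** *If there are $p\ge9m$ blocks with defect $1/16$, then*

$$\Lambda:=\sum_{j<j'}|c_{jj'}|=\Omega(p^2/m).$$

*Proof:* Let $\lambda_j=\sum_{j'\ne j}|c_{jj'}|$, so that $\sum_j\lambda_j=2\Lambda$. For each $j$ with $\alpha_j\ne0$, define the window

$$E_j=\{s\in\mathbb R:|\alpha_js+h_j|\le\lambda_j\},$$

a closed interval of length $2\lambda_j/|\alpha_j|$. Every maximizer defining $\varphi(s)$ has $w_j=0$ if $\alpha_js+h_j>\lambda_j$, and $w_j=1$ if $\alpha_js+h_j<-\lambda_j$. Thus $w_j$ is constant on each side of $E_j$.

Let $\ell=\lfloor p/(3m)\rfloor\ge3$, and consider the $3m$ disjoint intervals $[(n-1)\ell+1,n\ell]$ for $1\le n\le3m$. At least $m$ of them contain no endpoint of a window. Such an interval $J$ is either contained in or disjoint from each window. Applying (10) to its endpoints gives

$$\frac{\ell-2}2\le\sum_{j:\ J\subset E_j}|\alpha_j|.$$

The window $E_j$ contains at most $2\lambda_j/(|\alpha_j|(\ell-1))$ of the intervals. Summing over $m$ such intervals $J$, we obtain

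$$\frac{m(\ell-2)}2\le\frac{4\Lambda}{\ell-1}.$$

Hence $\Lambda\ge m(\ell-1)(\ell-2)/8=\Omega(p^2/m)$. □

**Theorem 3.** *Let $1\le C\le d^2$. Every $(1/20)$-reduction with $\|g\|_\infty\le C$ has*

$$m=\Omega\big((d^2/C)^{1/5}\log^{-4/5}d\big).$$

*Proof:* Let $p=\lfloor d/(\kappa m\log^2d)\rfloor$. If $p<9m$, then $m=\Omega(\sqrt d/\log d)$, which implies the claim. Otherwise Lemmas 4 and 5 give

$$Cm^2\ge\Lambda=\Omega\Big(\frac{d^2}{m^3\log^4d}\Big).\qquad\square$$

For fixed $C$, Theorem 3 and Corollary 1 differ by a factor $O(\log^2d)$.

## 6 Consequences for QPBO

In this section, all reductions are exact.

### 6.1 The Roof-Duality Gap

We first show that no number of auxiliary variables improves on the gap of (4).

**Proposition 1.** *Every reduction has $\Gamma(g)\ge(d-2)/2$.*

*Proof:* Write $\Gamma=\Gamma(g)$. By (R2), $P=g+\Gamma$ is a quadratic posiform. For each $i\in[d]$, choose a zero of $g$ with $y=\{i\}$. The values of $P$ at these $d$ points sum to $d\Gamma$. Flip auxiliary variables so that every variable is 1 at no more than $d/2$ of the points.

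Let $\omega=d/(d-2)$, $\pi(0)=0$, and $\pi(s)=\omega(s-1)/s$ for $1\le s\le d/2$. The function $\pi$ is nondecreasing and takes values in $[0,1]$. Draw one number $\zeta$ uniformly from $[0,1)$. A variable that is 1 at exactly $s$ points is kept if $\zeta<\pi(s)$, and is otherwise set to 0 at all $d$ points.

We claim that the expected number of points at which a term of $P$ is 1 grows by a factor of at most $\omega$. Let the variables $z,z'$ be 1 at $s,s'$ points, respectively, and simultaneously at $n$ points. We use $d=\omega(d-2)$ and $s\pi(s)=\omega\max(s-1,0)$.

- For $z$ and $zz'$, the number cannot increase.
- For $\bar z$, it becomes $d-s\pi(s)\le\omega(d-s)$.
- For $\bar z\bar z'$, it becomes at most $d-s\pi(s)-s'\pi(s')+n\le\omega(d-s-s'+n)$.
- For $z\bar z'$ with $s\le s'$, it becomes $(s-n)\pi(s)\le s-n$.
- For $z\bar z'$ with $s>s'$, it becomes $s\pi(s)-n\pi(s')\le\omega(s-s')+(s'-n)\le\omega(s-n)$.

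This proves the claim. Since $\pi(1)=0$, all the new points have $y=0$, where $P\ge\Gamma+1$. Therefore $\Gamma+1\le\omega\Gamma$, which is the asserted bound. □

With few auxiliary variables, the positive couplings between blocks force a larger gap.

**Lemma 6.** *Suppose that there are $2n$ blocks with defect $1/16$. Let $Y$ and $Y'$ be the unions of the first and the last $n$ blocks. Let $y^\circ$ be $1/2$ on $Y\cup Y'$ and 0 elsewhere. For every $w\in\{0,\frac12,1\}^m$,*

$$\hat g(y^\circ,w)\le\hat g(Y,w)+1-\tfrac38n(n-1). \tag{12}$$

*Proof:* Compare $\hat g(y^\circ,w)$, term by term, with the average of $\hat g(Y,w)$ and $\hat g(Y',w)$. By (1), the terms that contain at most one original variable contribute at most 0 to the difference.

A coupling $b$ between $Y$ and $Y'$ contributes $(b-|b|)/4\le0$. A coupling $b$ inside $Y$ or inside $Y'$ contributes $-\max(b,0)/2$. The other couplings of $q$ contribute 0. By Lemma 3, the difference is at most

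$$-\frac12\cdot2\binom n2\cdot\frac34=-\frac38n(n-1).$$

Finally, (11) and the definition of the defect give

$$|\hat g(Y,w)-\hat g(Y',w)|\le|q(Y)-q(Y')|+\|AY-AY'\|_1\le\tfrac3{16}.\qquad\square$$

Take singletons as blocks, and let $w$ be an integral minimizer at $Y$. Then (12) shows that every symmetric reduction has gap $\Omega(d^2)$. Together with (2), this gives the entries $\Theta(d^2)$ in the last column of Table 1.

**Theorem 4.** *Let $m\ge L$. Among reductions with at most $m$ auxiliary variables and arbitrary coefficients, the least possible $\Gamma(g)$ is*

$$\Omega\Big(d+\frac{d^2}{m^2\log^4d}\Big)\quad\text{and}\quad O\Big(d\log^2d+\frac{d^2\log^6d}{m^2}\Big).$$

*The same bounds hold for the least possible $\|g\|_1$.*

*Proof:* By (2), it suffices to bound $\|g\|_1$ from above and $\Gamma(g)$ from below.

For the upper bound, use Theorem 1 with $M=T$, as large as the budget $m$ and the condition $T\le\sqrt d$ permit. If the budget does not permit $T=2$, then $m=O(\log^3d)$ and (5) suffices.

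For the lower bound, we may assume $\Gamma=\Gamma(g)\le d^2$. We first remove large coefficients. Write $g=P-\Gamma$ by (R2), and lower to $\Gamma+1$ every coefficient of $P$ that exceeds this value. The resulting polynomial $g'$ satisfies $g'\le g$ on binary points. Where a lowered term is 1 we have $g'\ge1\ge\delta$, and elsewhere $g'=g$. Thus $g'$ is a reduction, and $\Gamma(g')\le\Gamma$ by (R2). Of the four products of literals on a pair of variables, two contribute to the coupling with each sign. Hence $\|g'\|_\infty\le2(\Gamma+1)\le d^3$.

Let $n=\lfloor d/(2\kappa m\log^2d)\rfloor$. If $n\le3$, Proposition 1 already gives the bound. Otherwise apply Lemmas 4 and 6 to $g'$, with an integral $w$ such that $g'(Y,w)=0$. This gives $\Gamma\ge\frac38n(n-1)-1=\Omega(n^2)$. Combining it with Proposition 1 completes the proof. □

### 6.2 Labeled Variables

Add unary terms $\sum_i\theta_iy_i$ to the monomial. If $|\theta_i|>1$, the optimal value of $y_i$ is determined by the sign of $\theta_i$. After a compact reduction, QPBO may need much stronger unary terms to detect this.

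**Theorem 5.** *There are constants $c,c'>0$ such that the following hold for $m\ge L$.*

1. *Let $g$ be a reduction with at most $m$ auxiliary variables and $\|g\|_\infty\le d^3$, and let $1\le\theta\le cd/(m^2\log^4d)$. For some choice of $\theta_i=\pm\theta$, QPBO applied to $g+\sum_i\theta_iy_i$ leaves an original variable unlabeled.*
2. *There is a reduction $g$ with at most $m$ auxiliary variables such that, for all $\theta_1,\ldots,\theta_d$, QPBO applied to $g+\sum_i\theta_iy_i$ labels every $y_i$ with $|\theta_i|\ge c'(\log^2d+d\log^6d/m^2)$.*

*Proof:* For part 1, take $n=\lfloor d/(2\kappa m\log^2d)\rfloor$. If $c$ is small enough, the assumed range of $\theta$ implies $n\ge4$ and $\theta d/2<\frac38n(n-1)-1$. Take $2n$ blocks from Lemma 4 and $Y$ as in Lemma 6. Put $\theta_i=-\theta$ on $Y$ and $\theta_i=\theta$ elsewhere.

Every global minimizer has $y=Y$. If QPBO labeled all of $y$, then by (R1) some $(Y,w)$ would minimize the relaxation. Moving to $(y^\circ,w)$ raises the unary terms by at most $\theta d/2$. By (12), it lowers $\hat g$ by more than that, a contradiction.

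For part 2, use the reduction from the upper bound in Theorem 4. The absolute coefficients of its terms containing $y_i$ sum to $O(\log^2d+d\log^6d/m^2)$. This follows from Theorem 1, or directly for (5), where the sum is $O(d)$. The sum bounds the Lipschitz constant of $\hat g$ in $y_i$. If $|\theta_i|$ exceeds it, moving $y_i$ from $1/2$ to the value favored by $\theta_i$ strictly lowers the relaxation. □

## 7 Relations to Other Methods

The closest earlier work is [4], whose upper and lower bounds count variables without regard to coefficients. The bound $\Omega(\sqrt d)$ for parity in [2] restricts the reduction in a different way, by forbidding products of auxiliary variables. Theorems 3 and 4 allow such products.

Reducing coefficients is also a concern in quantum annealing; see [15] for a recent study. Our form $V$ is essentially the bounded-coefficient encoding of Karimi and Ronagh [12]. Copying variables to gain coupling strength, as in Lemma 1, is the idea behind nested annealing correction [17]. The replacement of $W^2$ by a linear form is the mechanism of (3) itself.

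Lemma 2 is a standard probabilistic construction of the kind used for selectors [7], and identifying an isolated element by its bits is familiar from group testing on data streams [6]. Erdős and Sárközy [8] used sunflowers to find disjoint sets with equal sums, as Lemma 4 does approximately. The averaging in Proposition 1 is in the spirit of the duality bounds for gadgets in [16].

## 8 Conclusions

Ishikawa's formula is optimal under the symmetry assumption that led to it and its own bound on the couplings. Once symmetry is dropped, the number of auxiliary variables needed with bounded couplings falls to $\tilde\Theta(d^{2/5})$. A nearly optimal roof-duality gap takes $\tilde\Theta(\sqrt d)$ auxiliary variables.

The results are asymptotic. The constants in the new reduction are large, and we make no claim for the clique sizes used in practice. The reduction also uses couplings far smaller than 1, so the case of bounded *integer* couplings remains open, although Theorem 3 applies to it. Finally, the lower bounds concern one monomial, and those of Section 6 concern plain QPBO. They do not cover probing, or the sharing of variables and cancellation of couplings among overlapping cliques.
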